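\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathcal R}
\newcommand{\Top}{\mathrm{top}}
\newcommand{\Mid}{\mathrm{mid}}
\newcommand{\Low}{\mathrm{low}}

\title{Checking Identifiability of Plackett-Luce Mixtures Is Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of $k$ Plackett-Luce models over $m<2k$ alternatives has non-identifiable parameters. Zhao, Piech and Xia, who proved this, asked how to check efficiently whether a given parameter is identifiable. We prove that this problem is coNP-hard, even when $k\le m^{1+\epsilon}$. Under the Exponential Time Hypothesis, it has no polynomial-time algorithm as soon as $k/m$ may grow faster than $\log m$. We also prove that counting the equivalent parameters is \#P-hard, and that deciding whether fewer components suffice is NP-hard. All of these results follow from an explicit mixture whose equivalent parameters correspond one-to-one to the solutions of a subset sum instance.
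\end{abstract}

\section{Introduction}

Rankings are collected in elections, in consumer surveys and, more recently, in the alignment of language models~\cite{Li26}. A standard model for them is the \emph{Plackett-Luce} model~\cite{Luce59,Plackett75}, in which every alternative has a positive weight. For a heterogeneous population one fits a mixture of $k$ such models ($k$-PL) and reads each component as a cluster. Gormley and Murphy~\cite{Gormley08}, for example, read the components as voting blocs.

Such a reading is justified only if the fitted parameter is \emph{identifiable}, that is, if no other parameter gives the same distribution over rankings. Zhao, Piech and Xia~\cite{Zhao16} proved that $k$-PL over $m$ alternatives has non-identifiable parameters whenever $m<2k$. They also proved that these parameters have measure zero when $m\ge6$ and $k\le\lfloor\frac{m-2}{2}\rfloor!$. Neither theorem decides the status of an arbitrary given parameter. They therefore advised checking the learned parameter when $m<2k$, remarked without proof that this could be hard, and posed efficient checking as an open problem. This leads to two questions.

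\medskip
\noindent{\bf Q1.} What can the set of parameters with a given distribution look like?

\noindent{\bf Q2.} Can the identifiability of a given parameter be checked efficiently?

\subsection{Our Contributions}

For Q1, we show that this set can encode any instance of subset sum.

\medskip
\noindent{\bf Theorem~\ref{thm:main}} (special case){\bf.} \emph{Given nonzero integers $w_1,\ldots,w_n$ and an even $m\ge80n^2$, one can construct in polynomial time a parameter with $k=2nm$ components whose equivalent parameters correspond one-to-one to the sets $J$ with $\sum_{j\in J}w_j=0$.}
\medskip

Taking $w=(1,\ldots,1,-1)$ gives a distribution with exactly $n$ parameters, so every finite number occurs. Taking equally many $1$'s and $-1$'s gives $\binom{n}{n/2}$ parameters, which is $2^{\Omega(k^{1/3})}$ for $m=80n^2$. Each of them is isolated, and hence locally identifiable.

The construction gives a negative answer to Q2.

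\medskip
\noindent{\bf Theorems~\ref{thm:hard} and~\ref{thm:eth}.} \emph{For every $\epsilon>0$, checking identifiability is coNP-hard, even for locally identifiable parameters with $k\le m^{1+\epsilon}$. Under the Exponential Time Hypothesis, it cannot be done in polynomial time for $k\le m\,g(m)$ whenever $g(m)/\log m\to\infty$.}
\medskip

The question was posed for $k>m/2$, so intractability begins within roughly a logarithmic factor of that threshold. This is far below the factorial bound up to which generic identifiability is known from~\cite{Zhao16}. In particular, that theorem cannot be sharpened to a criterion that efficiently decides all parameters, unless $\mathrm{P}=\mathrm{NP}$. Unless $\mathrm{NP}=\mathrm{coNP}$, no system of short, efficiently verifiable certificates covers all identifiable parameters either. Theorem~\ref{thm:hard} also shows that it is NP-hard to tell whether a mixture has more components than it needs.

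\subsection{Related Work and Discussions}

Work following~\cite{Zhao16} has studied identifiability from choice data~\cite{Chierichetti18}, identifiability from structured partial orders~\cite{Zhao19}, and generic identifiability of two-component ranking mixtures~\cite{Zhang22}. These results give conditions under which all, or almost all, parameters of a model are identifiable. We know of no earlier complexity lower bound for checking a given $k$-PL parameter.

Tensor rank is NP-hard~\cite{Hastad90}, but this does not directly transfer. Here a decomposition is given as input, and all competing decompositions must consist of Plackett-Luce distributions. Zubia and Jansen~\cite{Zubia26} study the complexity of identifiability for hidden Markov models, with the parameterization as part of the input. In our problem the model is fixed by $k$ and $m$, so a reduction cannot restrict the competing parameters. It has to rule them out.

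We use three earlier ideas. First, the example of~\cite{Zhao16} places all components on a line along which one weight varies, and obtains the mixing coefficients from Lagrange's identity. Such lines are our building blocks. Second, a general point in the span of an elliptic normal curve of even degree has exactly two minimal decompositions~\cite{Chiantini06,Angelini18}. We join four lines into a rectangle, which is a degenerate curve of this kind, and prove directly what we need about it. Third, splitting a ranking into independent parts and bounding the rank of the resulting matrices follows the approach of~\cite{Kruskal77,Allman09,Zhao16}. The main new step is Lemma~\ref{lem:local}, which forces every competing parameter onto our lines.

Our bounds are worst-case bounds for exact inputs. The hard parameters have many tied alternatives and exponentially large weight ratios. The results do not say that small cases, or typical fitted parameters, are hard to check.

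\section{Preliminaries}

Let $\A$ be a set of $m$ alternatives.

\begin{dfn}[Plackett-Luce model]
A \emph{component} is a vector $\theta=(\theta_a)_{a\in\A}$ of positive weights, where proportional vectors are identified. It gives the ranking $a_1\succ\cdots\succ a_m$ the probability
\[
\prod_{i=1}^m\frac{\theta_{a_i}}{\theta_{a_i}+\cdots+\theta_{a_m}}.
\]
\end{dfn}

Let $o$ denote the component with all weights equal. For $B\subseteq\A$, let $\theta(B)=\sum_{a\in B}\theta_a$. Let $\F(B)$ be the linear span of the probabilities of the orders of $B$, viewed as functions of $\theta$. These spaces contain the constants and grow with $B$. We write $\F=\F(\A)$.

All measures in this paper have finite support. For a signed measure $\mu=\sum_r\alpha_r\delta_{\theta^{(r)}}$ on components, we write $\mu(f)=\sum_r\alpha_rf(\theta^{(r)})$. The points of nonzero mass are its \emph{atoms}. We call $\mu$ \emph{null} if $\mu(f)=0$ for all $f\in\F$.

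\begin{dfn}[$k$-PL]
A \emph{mixture} is a positive measure on components. Two mixtures are \emph{equivalent} if their difference is null. A \emph{$k$-PL parameter} is a mixture of total mass one with at most $k$ atoms.
\end{dfn}

Thus two parameters are equivalent exactly when they give the same distribution over rankings. Using measures removes label switching. Equivalent mixtures have the same total mass, so we may postpone normalization.

\begin{dfn}[Identifiability]
A $k$-PL parameter is \emph{identifiable} if no other $k$-PL parameter is equivalent to it. The problem \textsc{PL-Identifiability} asks whether a given $k$-PL parameter with exactly $k$ atoms is identifiable. Weights and masses are rational numbers written in binary.
\end{dfn}

A \emph{line} is a set of components in which one alternative, its \emph{direction}, has a free weight $u>0$ and all others have fixed positive integer weights. The sum of the fixed weights is the \emph{degree} of the line. We identify a point of a line with its coordinate $u$. Finally, let
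\[
\Pi_d(u)=(u+1)\cdots(u+d),\qquad \R_d=\{q/\Pi_d: q\text{ is a polynomial of degree at most }d\}.
\]

\section{Mixtures with Prescribed Equivalent Parameters}

We begin with two general lemmas, both elementary. Disjoint nonempty sets of alternatives are called \emph{blocks}. A ranking orders the blocks by their highest-ranked members, and we use $\succ$ for this order as well.

\begin{lem}\label{lem:block}
The order of blocks $B_1,\ldots,B_t$ follows the Plackett-Luce model with weights $\theta(B_1),\ldots,\theta(B_t)$. If $g$ is the probability of an event about this order and $f_i\in\F(B_i)$, then $gf_1\cdots f_t\in\F(B_1\cup\cdots\cup B_t)$.
\end{lem}
\begin{proof}
A Plackett-Luce ranking is obtained by sorting independent exponential times with rates $\theta_a$ in increasing order. The first time in $B_i$ is exponential with rate $\theta(B_i)$. By memorylessness it is independent of the order inside $B_i$. Hence the order of the blocks and the $t$ internal orders are mutually independent. The product formula follows by linearity.
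\end{proof}

\begin{lem}\label{lem:line}
\begin{enumerate}
\item[(a)] Let $G$ be a set of $d$ alternatives and $a\notin G$. On the components where all members of $G$ have weight $1$, every function in $\R_d$, evaluated at $\theta_a$, agrees with a member of $\F(G\cup\{a\})$.
\item[(b)] On a line of degree $d$, every member of $\F$ restricts to a member of $\R_d$. Hence a measure on the line that annihilates $\R_d$ is null.
\item[(c)] A nonzero signed measure on $(0,\infty)$ that annihilates $\R_d$ has at least $d+2$ atoms. Those with exactly $d+2$ atoms are precisely the measures
\[
[F]=\sum_{u:\,F(u)=0}\frac{\Pi_d(u)}{F'(u)}\,\delta_u,
\]
where $F$ is a polynomial of degree $d+2$ with distinct positive roots.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The probability that $a$ precedes $i$ given members of $G$ is $\theta_a/(\theta_a+i)$. By partial fractions, the functions $u/(u+i)$ for $0\le i\le d$ span $\R_d$.

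(b) The probability of a ranking is a constant times $u/\prod_{i\in I}(u+i)$ for a nonempty set $I\subseteq\{0,\ldots,d\}$.

(c) Members of $\R_d$ take arbitrary values at any $d+1$ points. This gives the lower bound, and shows that an annihilating measure on $d+2$ given points is unique up to a factor. Lagrange's identity $\sum_{F(u)=0}q(u)/F'(u)=0$ for $\deg q\le d$ shows that $[F]$ is such a measure. The factor can be absorbed into $F$.
\end{proof}

\begin{thm}\label{thm:main}
Let $w_1,\ldots,w_n$ be nonzero integers, let $\tau\ge0$ be an integer, let $m\ge80n^2$ be even, and let $k=2nm$. In time polynomial in $m$ and the bit length of $(w,\tau)$, one can construct rational mixtures $\nu_1,\nu_1',\ldots,\nu_n,\nu_n'$ over $m$ alternatives with the following properties. Each has $2m$ atoms, and their supports are pairwise disjoint and avoid $o$. The mixtures with at most $k$ atoms that are equivalent to
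\[
\nu=\tau\delta_o+\nu_1+\cdots+\nu_n
\]
are exactly the mixtures
\[
\xi_J=\sum_{j\in J}\nu_j'+\sum_{j\notin J}\nu_j,\qquad\text{where }J\subseteq\{1,\ldots,n\}\text{ and }\sum_{j\in J}w_j=\tau.
\]
\end{thm}

\begin{proof}
The plan is as follows. For each $j$ we place $\nu_j$ and $\nu'_j$ on four lines forming a rectangle, in such a way that $\nu_j'$ is equivalent to $\nu_j+w_j\delta_o$. Lemma~\ref{lem:rigid} shows that a rectangle admits no other exchange of this size. Lemma~\ref{lem:split} shows that lines interact only where they meet. Lemma~\ref{lem:local} shows that a competing mixture cannot leave the lines. Counting atoms then finishes the proof.

The construction uses a large integer $T$. Let $N$ be $m$ plus the bit length of $(w,\tau)$. The letter $K$ denotes a positive bound of the form $2^{N^{O(1)}}$ that does not depend on $T$ and may change from one occurrence to the next. We write $X\asymp Y$ if $K^{-1}\le|X/Y|\le K$. We will need $T$ to exceed a fixed number of such bounds, so $T=2^{N^C}$ works for an absolute constant $C$.

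\medskip
\noindent{\bf Step 1. The construction.}
Call $2n$ of the alternatives $x_1,y_1,\ldots,x_n,y_n$ \emph{active}, and call the others \emph{fillers}. The alternatives $x_j$ and $y_j$ are \emph{partners}. Let $(x,y)_j$ be the component in which $x_j$ and $y_j$ have weights $x$ and $y$, and all other alternatives have weight $1$. The $j$th \emph{rectangle} consists of the following four lines.
\[
\begin{array}{c|c|c|c|c}
\text{line}&\text{points}&\text{degree }d_i&Z_i(u)&2p_i\\\hline
\ell_1&(u,1)_j&m-1&(u-1)(u-2)(u-4)&m-2\\
\ell_2&(u,2)_j&m&(u-2)(u-4)&m\\
\ell_3&(2,u)_j&m&(u-1)(u-2)&m\\
\ell_4&(4,u)_j&m+2&(u-1)(u-2)&m+2
\end{array}
\]
Each of the \emph{corners} $(2,1)_j,(4,1)_j,(4,2)_j,(2,2)_j$ lies on exactly two of the $4n$ lines. The point $o$ lies on $\ell_1$ of every rectangle. There are no other intersections. We call $o$ and the corners \emph{junctions}. The roots of $Z_i$ are the junctions on $\ell_i$, and
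\begin{equation}\label{eq:count}
d_i+2=2p_i+\deg Z_i,\qquad p_1+p_2+p_3+p_4=2m.
\end{equation}

Let $f=(f_1,\ldots,f_4)$ be functions on the four lines that are nonzero at the corners. The \emph{corner system} of $f$ consists of the four linear equations
\[
\lambda_if_i+\lambda_{i'}f_{i'}=0\quad\text{at the corner }\ell_i\cap\ell_{i'}
\]
in the unknowns $\lambda_1,\ldots,\lambda_4$. Going once around the rectangle shows that it has a nonzero solution if and only if
\[
\Gamma(f):=\frac{f_1(4)}{f_1(2)}\cdot\frac{f_4(2)}{f_4(1)}\cdot\frac{f_2(2)}{f_2(4)}\cdot\frac{f_3(1)}{f_3(2)}
\]
equals $1$. All four entries of such a solution are nonzero. Note that $\Gamma$ is multiplicative. Let $\Pi=(\Pi_{d_i})_i$ and $Z'=(Z_i')_i$. Using $\Pi_d(u)=(u+d)!/u!$ at integers, we get
\begin{equation}\label{eq:gamma}
\Gamma(\Pi)=1,\qquad\Gamma(Z')=(-3)(-1)^3=3.
\end{equation}

Define monic polynomials $U_i$ of degree $2p_i$ by
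\[
U_1(u)=(u-v)\prod_{t=1}^{m-3}(u-tT),\qquad U_i(u)=\prod_{t=1}^{2p_i}(u-tT)\quad(i=2,3,4).
\]
Then $\Gamma(U)=\eta\,\frac{v-4}{v-2}$, where $\eta=1+O(m/T)$ is rational and does not depend on $v$. We choose $v=\frac{12\eta-2}{3\eta-1}=5+O(m/T)$, so that $\Gamma(U)=1/3$. By~\eqref{eq:gamma}, $\Gamma(\Pi/(Z'U))=1$.

The mass of $[Z_iU_i]$ at a junction is the value of $\Pi_{d_i}/(Z_i'U_i)$ there. Hence there are nonzero rationals $\lambda_i$ such that the four null measures
\[
\mu_i=\lambda_i[Z_iU_i]\quad\text{on }\ell_i
\]
cancel at every corner. We scale the $\lambda_i$ so that $\mu_1$ has mass $w_j$ at $o$. The roots of $U_i$ are consecutive roots of $Z_iU_i$, so their masses alternate in sign. Separating the two signs gives
\begin{equation}\label{eq:switch}
\mu_1+\mu_2+\mu_3+\mu_4=w_j\delta_o+\nu_j-\nu_j',
\end{equation}
where each of the mixtures $\nu_j$ and $\nu_j'$ has $p_i$ atoms on $\ell_i$, none at a junction. This defines $\nu_j$ and $\nu_j'$ in polynomial time. Since~\eqref{eq:switch} is null, $\xi_J$ is equivalent to $\nu$ whenever $\sum_{j\in J}w_j=\tau$.

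We record the sizes of the masses. Call a point of a line \emph{large} if it is one of the roots $tT$. The number of large points on $\ell_i$ is $L_i$, where $(L_1,\ldots,L_4)=(m-3,m,m,m+2)$. At the other roots of $Z_iU_i$, the mass of $[Z_iU_i]$ is $\asymp T^{-L_i}$. At a large point it is $\asymp T^{d_i}/T^{d_i+1}$. The mass at $o$ and the cancellation at the corners give $\lambda_i\asymp T^{L_i}$. Therefore
\begin{equation}\label{eq:mass}
\mu_i\text{ has mass }\asymp T^{L_i-1}\text{ at large points, and }\asymp1\text{ at its other atoms.}
\end{equation}

\medskip
\noindent{\bf Step 2. A rectangle admits only one exchange.}

\begin{lem}\label{lem:rigid}
Fix $j$. For $i=1,\ldots,4$, let $\tilde\mu_i$ be a measure on $\ell_i$ that annihilates $\R_{d_i}$ and has exactly $d_i+2$ atoms, including all junctions of $\ell_i$. Suppose that $\tilde\mu_i$ agrees with $\nu_j$ at the atoms of $\nu_j$ on $\ell_i$, and that the four measures cancel at every corner. Then $\tilde\mu_i=\mu_i$ for all $i$.
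\end{lem}
\begin{proof}
By Lemma~\ref{lem:line}(c), write $\mu_i=[F_i]$ and $\tilde\mu_i=[\tilde F_i]$. Let $P_i$ be the monic polynomial whose roots are the $p_i$ atoms of $\nu_j$ on $\ell_i$. Both $F_i$ and $\tilde F_i$ are divisible by $Z_iP_i$, and their derivatives agree at the roots of $P_i$. Their difference is therefore divisible by $Z_iP_i^2$. By~\eqref{eq:count},
\[
\tilde F_i=F_i+s_iZ_iP_i^2
\]
for a constant $s_i$. At a corner, the reciprocal of the mass of $\tilde\mu_i$ thus equals the reciprocal of the mass of $\mu_i$ plus $s_iZ_i'P_i^2/\Pi_{d_i}$. Two nonzero numbers cancel if and only if their reciprocals do. Hence $(s_1,\ldots,s_4)$ solves the corner system of $Z'P^2/\Pi$.

If $v$ is a root of $P_1$, then $\Gamma(P)=1/3+O(m/T)$. Otherwise $\Gamma(P)=1+O(m/T)$. So $\Gamma(Z'P^2/\Pi)=3\Gamma(P)^2$ is close to $1/3$ or to $3$. It is not $1$, and all $s_i$ are zero.
\end{proof}

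\noindent{\bf Step 3. Lines interact only at junctions.}

\begin{lem}\label{lem:split}
Every null measure $\mu$ supported on the $4n$ lines is a sum $\sum_\ell\mu_\ell$, where $\mu_\ell$ is supported on $\ell$ and annihilates $\R_d$ for the degree $d$ of $\ell$.
\end{lem}
\begin{proof}
Fix a line $\ell$ with degree $d$ and junction polynomial $Z$, and let $h=\deg Z$. Let $a$ be its direction and $a'$ the partner of $a$. Let $\beta$ and $\beta'$ be the weights of $a'$ on $\ell$ and on the other line with direction $a$.

Let the block $B_1$ consist of $a$ and $h$ fillers, and let $B_2$ consist of $a'$ and one more filler. By Lemma~\ref{lem:line}(a), there are $f_1\in\F(B_1)$ and $f_2\in\F(B_2)$ such that, on all the lines,
\[
f_1=\frac{Z(\theta_a)}{\Pi_h(\theta_a)},\qquad f_2=\frac{\theta_{a'}-\beta'}{\theta_{a'}+1}.
\]
The product $f_1f_2$ vanishes on the other three lines of the same rectangle. It also vanishes on the other rectangles, where $\theta_a=\theta_{a'}=1$: for $\ell_2$ we have $\beta'=1$, and in the other cases $Z(1)=0$.

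Make each remaining alternative a block by itself. On $\ell$, the block $B_2$ has integer weight at most $5$, and the $m-h-3$ singletons have weight $1$. So for every $0\le i\le d-h$, some collection of these blocks has total weight $i$. The probability that $B_1$ precedes this collection is $(u+h)/(u+h+i)$. These probabilities span the functions $q(u)/\Pi_{d-h}(u+h)$ with $\deg q\le d-h$.

Multiply by $f_1f_2$ and apply Lemma~\ref{lem:block}. For every such $q$, we obtain a member of $\F$ that equals $Zq/\Pi_d$ on $\ell$ and vanishes on all other lines. Thus the restriction of $\mu$ to $\ell$ annihilates every member of $\R_d$ that vanishes at the junctions of $\ell$. As a functional on $\R_d$, it is therefore a linear combination of evaluations at these junctions. Subtracting that combination gives $\mu_\ell$.

The remainder $\mu-\sum_\ell\mu_\ell$ is null and supported on the junctions. Take a corner of rectangle $j$, and let $(x',y')_j$ be the opposite corner. By Lemmas~\ref{lem:block} and~\ref{lem:line}(a), the function
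\[
\frac{(\theta_{x_j}-1)(\theta_{x_j}-x')(\theta_{y_j}-y')}{\Pi_2(\theta_{x_j})\,\Pi_1(\theta_{y_j})}
\]
agrees on the lines with a member of $\F$. It is nonzero at the chosen corner and zero at every other junction. So the remainder has no mass at the corners. Its total mass is zero, so it has none at $o$ either.
\end{proof}

\noindent{\bf Step 4. Competing mixtures stay on the lines.}

\begin{lem}\label{lem:local}
Every mixture $\xi$ that is equivalent to $\nu$ and has at most $k$ atoms is supported on the $4n$ lines.
\end{lem}
\begin{proof}
Let $H=m/2-n-4$. There are $2H+8$ fillers, which we name
\[
e_1,\ldots,e_H,\qquad g_1,\ldots,g_H,\qquad b_1,\ldots,b_6,\qquad c_1,c_2.
\]
Let $S=\A\setminus\{e_1,\ldots,e_H\}$, and let $X$ be the set of atoms of $\xi$. We first show that $\F(S)$ already fills almost the whole space of functions on $X$. This will leave too little room for the weights of the fillers to differ.

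\begin{claim}\label{claim:rank}
The restriction of $\F(S)$ to $X$ has dimension at least $4n(H+1)=k-4n(n+3)$.
\end{claim}
\begin{proof}
Divide $\nu$ and $\xi$ by $T^{m+1}$. By~\eqref{eq:mass}, the large atoms of $\nu$ now have masses between $T^{-5}/K$ and $K$, and those on one line are within a factor $K$ of each other. The other atoms of $\nu$ have total mass at most $KT^{-m}$.

For an active alternative $a$ with partner $a'$, let the block $O_a$ consist of $c_1$, $c_2$ and all active alternatives except $a$. For $0\le r,s\le H$, define the following functions of a component:
\begin{align*}
\Top_s&=\Pr(e_1\succ\cdots\succ e_s\succ S),\\
\Mid_{a,r}&=\Pr(g_1\succ\cdots\succ g_r\succ a\succ b_1\succ\cdots\succ b_6\succ O_a),\\
\Low_{a,r}&=\Pr(g_1\succ\cdots\succ g_r\succ b_1\succ\cdots\succ b_6\succ a\succ O_a),\\
\psi_a&=\Pr(c_1\succ a'),\qquad\chi_a=\Pr(c_2\succ\{c_1,a'\}).
\end{align*}
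Apply Lemma~\ref{lem:block} along the nested sets $\{c_1,a'\}\subset O_a\subset S$. For exponents $\sigma,\rho\in\{0,1\}$ it gives
\[
\Mid_{a,r}\psi_a^\sigma\in\F(S),\qquad\Top_s\Mid_{a,r}\psi_a^\sigma\chi_a^\rho\in\F,\qquad\Top_s\Low_{a,r}\in\F.
\]

At a large atom of $\nu$, the fillers have weight $1$ and some active alternative has weight at least $T$. So $\Top_s\le T^{-s}$ and $\Low_{a,r}\le T^{-r-6}$ there. If the direction of its line is not $a$, then also $\Mid_{a,r}\le T^{-r-6}$. Since $r+s+6\le m$, we get
\begin{equation}\label{eq:low}
\xi(\Top_s\Low_{a,r})=\nu(\Top_s\Low_{a,r})\le KT^{-r-s-6}.
\end{equation}

Assign each atom of $\xi$ to one of its heaviest active alternatives. This writes $\xi=\sum_a\xi_a$. An atom $\theta$ that is not assigned to $a$ satisfies $\theta_a\le\theta(O_a)$. Put $D_i=\theta(O_a)+\theta_{b_i}+\cdots+\theta_{b_6}$, with $D_7=\theta(O_a)$. At such an atom,
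\[
\frac{\Mid_{a,r}}{\Low_{a,r}}=\prod_{i=1}^6\frac{\theta_a+D_{i+1}}{D_i}\le2^6.
\]
Since $\xi$ is positive, \eqref{eq:low} gives
\begin{equation}\label{eq:off}
(\xi-\xi_a)(\Top_s\Mid_{a,r})\le KT^{-r-s-6}.
\end{equation}

Define a square matrix $\mathbf M$ of order $4n(H+1)$, with rows $(a,\sigma,r)$ and columns $(\bar a,\rho,s)$, where $a$ and $\bar a$ are active:
\[
\mathbf M_{(a,\sigma,r),(\bar a,\rho,s)}=T^{r+s}\,\xi_{\bar a}\big(\Mid_{a,r}\psi_a^\sigma\cdot\Top_s\chi_{\bar a}^\rho\big).
\]
Its rows are the images, under one linear map, of the restrictions to $X$ of the functions $T^r\Mid_{a,r}\psi_a^\sigma\in\F(S)$. So it suffices to prove that $\mathbf M$ is invertible.

By~\eqref{eq:off}, the entries with $a\ne\bar a$ are at most $KT^{-6}$. In the entries with $a=\bar a$, we may replace $\xi_a$ by $\xi$ with an error of at most $KT^{-6}$. By equivalence we may then replace $\xi$ by $\nu$. By the estimates before~\eqref{eq:low}, with another such error we may keep only the large atoms on the two lines $\ell,\ell'$ with direction $a$.

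Let $\beta\ne\beta'$ be the weights of $a'$ on these two lines. On $\ell$ we have $\psi_a=1/(\beta+1)$ and $\chi_a=1/(\beta+2)$, and similarly on $\ell'$. Thus $\mathbf M$ is within $KT^{-6}$, in operator norm, of a block diagonal matrix with blocks
\begin{equation}\label{eq:block}
\left(\begin{bmatrix}1&1\\\frac1{\beta+1}&\frac1{\beta'+1}\end{bmatrix}\otimes\mathbf I\right)
\begin{bmatrix}\mathbf M_\ell&0\\0&\mathbf M_{\ell'}\end{bmatrix}
\left(\begin{bmatrix}1&\frac1{\beta+2}\\1&\frac1{\beta'+2}\end{bmatrix}\otimes\mathbf I\right).
\end{equation}
Here $(\mathbf M_\ell)_{r,s}$ is the contribution of the large atoms on $\ell$ to $T^{r+s}\nu(\Mid_{a,r}\Top_s)$. The $2\times2$ matrices are invertible and come from a fixed finite list.

Let $\alpha_t$ be the mass of $\nu$ at the large atom $tT$ of $\ell$. The function $\Pr(b_1\succ\cdots\succ b_6\succ O_a)$ is a constant $C_\ell\asymp1$ on $\ell$. The product formula for the probabilities gives
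\[
(\mathbf M_\ell)_{r,s}=C_\ell\sum_t\alpha_t\,t^{-r-s}\,\big(1+O(K/T)\big).
\]
The sum runs over at least $m/2-2\ge H+1$ distinct integers $t$ in $[1,m+2]$. By Vandermonde's determinant, the matrix $(\sum_tt^{-r-s})_{r,s}$ is positive definite. Its entries are rationals of bit length polynomial in $m$, so its least eigenvalue is at least $1/K$. The $\alpha_t$ are within a factor $K$ of each other, so for large $T$ the least singular value of $\mathbf M_\ell$ is at least $\min_t\alpha_t/K\ge T^{-5}/K$.

The same bound then holds for~\eqref{eq:block}. It exceeds the error $KT^{-6}$ for large $T$, so $\mathbf M$ is invertible. None of the bounds depends on $\xi$.
\end{proof}

Give the functions on $X$ the inner product $\langle f,f'\rangle=\xi(ff')$. They form a space of dimension at most $k$. By Claim~\ref{claim:rank}, the orthogonal complement of the restriction of $\F(S)$ has dimension at most $4n(n+3)\le16n^2$.

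Choose $\lfloor H/2\rfloor\ge17n^2$ disjoint pairs among $e_1,\ldots,e_H$. For each pair $\{e,e'\}$, the function
\[
\varphi_{e,e'}=\frac{\theta_e-\theta_{e'}}{\theta_e+\theta_{e'}}\in\F(\{e,e'\})
\]
vanishes at all atoms of $\nu$. By Lemma~\ref{lem:block}, its product with a member of $\F(S)$, or with the function of another pair, lies in $\F$. Such a product has integral zero under $\nu$, and hence under $\xi$. So the $\varphi_{e,e'}$ are orthogonal to $\F(S)$ and to each other. There are more than $16n^2$ of them, so one of them is zero on $X$.

Thus two fillers $e,e'$ have equal weights in every atom of $\xi$. Scale each atom so that these weights are $1$. We now use a consequence of positivity: if a member of $\F$ is nonnegative on $X$ and vanishes at the atoms of $\nu$, then it vanishes on $X$.

For any other filler $a$, apply this to $(\theta_a-1)^2/\Pi_2(\theta_a)$, which is available by Lemma~\ref{lem:line}(a) with $G=\{e,e'\}$. It follows that all fillers have weight $1$ on $X$. By Lemmas~\ref{lem:block} and~\ref{lem:line}(a), we may now apply it to
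\[
\frac{(\theta_a-1)^2(\theta_{\bar a}-1)^2}{\Pi_2(\theta_a)\,\Pi_2(\theta_{\bar a})}
\qquad\text{and}\qquad
\frac{\big((\theta_{x_j}-2)(\theta_{x_j}-4)(\theta_{y_j}-1)(\theta_{y_j}-2)\big)^2}{\Pi_4(\theta_{x_j})\,\Pi_4(\theta_{y_j})},
\]
where $a$ and $\bar a$ are distinct active alternatives that are not partners. The first family shows that each atom of $\xi$ has the form $(x,y)_j$. The second shows that $x\in\{2,4\}$ or $y\in\{1,2\}$.
\end{proof}

\noindent{\bf Step 5. Counting atoms.}
Let $\xi$ be equivalent to $\nu$ and have at most $k$ atoms. By Lemmas~\ref{lem:local} and~\ref{lem:split}, $\nu-\xi=\sum_\ell\mu_\ell$. Let $p_\ell$ and $p'_\ell$ be the numbers of atoms of $\nu$ and $\xi$ on $\ell$ away from the junctions. Away from the junctions, $\mu_\ell$ agrees with $\nu-\xi$ on $\ell$.

If $\mu_\ell=0$, then $p'_\ell=p_\ell$. Otherwise $\mu_\ell$ has at least $2p_\ell+\deg Z_\ell$ atoms, by Lemma~\ref{lem:line}(c) and~\eqref{eq:count}. It has at most $p_\ell+p'_\ell+\deg Z_\ell$ atoms, so $p'_\ell\ge p_\ell$. Since $\sum_\ell p_\ell=k$, we conclude that $p'_\ell=p_\ell$ on every line, and that $\xi$ has no atom at a junction.

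Both bounds are therefore tight for every nonzero $\mu_\ell$. Such a measure has an atom at each junction of $\ell$. Moreover, $\nu$ and $\xi$ share no atom on $\ell$, so $\mu_\ell$ agrees with $\nu$ at its $p_\ell$ atoms away from the junctions.

Neither $\nu$ nor $\xi$ has mass at a corner, so the two measures that meet there cancel. Hence the four measures of a rectangle are either all zero or all nonzero. Let $J$ be the set of rectangles of the second kind. By Lemma~\ref{lem:rigid} and~\eqref{eq:switch},
\[
\nu-\xi=\sum_{j\in J}(w_j\delta_o+\nu_j-\nu_j').
\]
Comparing masses at $o$ gives $\sum_{j\in J}w_j=\tau$, and then $\xi=\xi_J$.
\end{proof}

\section{Hardness of Checking Identifiability}

An instance of \textsc{Subset Sum} consists of positive integers $z_1,\ldots,z_n$ and a positive target $z$. A solution is a set $J$ with $\sum_{j\in J}z_j=z$. Deciding whether one exists is NP-complete~\cite{Karp72}. Counting the solutions is \#P-hard: the perfect matchings of a graph, which are \#P-hard to count~\cite{Valiant79}, are encoded by one number per edge and one digit per vertex, in a base large enough to prevent carries.

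\begin{thm}\label{thm:hard}
Fix $\epsilon>0$. The following hold for inputs with at most $m^{1+\epsilon}$ components.
\begin{enumerate}
\item[(a)] \textsc{PL-Identifiability} is coNP-hard, even if the input is promised to have only finitely many equivalent parameters.
\item[(b)] Under the same promise, counting the equivalent parameters is \#P-hard.
\item[(c)] Deciding whether a parameter is equivalent to one with fewer components is NP-hard.
\end{enumerate}
\end{thm}
\begin{proof}
Given an instance of \textsc{Subset Sum}, choose an even $m$, polynomial in $n$, with $m\ge80(n+1)^2$ and $m^\epsilon\ge2(n+1)$.

For (a) and (b), apply Theorem~\ref{thm:main} with $w=(z_1,\ldots,z_n,-z)$ and $\tau=0$, and normalize $\nu$. This parameter has $k=2(n+1)m\le m^{1+\epsilon}$ atoms. The index sets with sum zero are the empty set and the sets $J\cup\{n+1\}$, where $J$ is a solution. So the number of $k$-PL parameters equivalent to $\nu$ is one plus the number of solutions. In particular, $\nu$ is identifiable if and only if there is no solution.

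For (c), take $w=(z_1,\ldots,z_n)$ and $\tau=z$. Then $\nu$ has $2nm+1$ atoms. It is equivalent to a mixture with at most $2nm$ atoms if and only if there is a solution.
\end{proof}

In Theorem~\ref{thm:main} the ratio $k/m=2n$ stays fixed as $m$ grows. This gives a sharper bound under the Exponential Time Hypothesis (ETH), which states that for some $c>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{cn})$.

\begin{thm}\label{thm:eth}
Assume ETH, and let $g(m)/\log m\to\infty$. Then no polynomial-time algorithm solves \textsc{PL-Identifiability} on all inputs with $k\le m\,g(m)$.
\end{thm}
\begin{proof}
By the sparsification lemma~\cite{Impagliazzo01}, ETH also gives an exponential lower bound for 3-SAT in the number of variables plus clauses. The standard reduction to \textsc{Subset Sum} produces linearly many numbers of linear bit length. So for some $c>0$, \textsc{Subset Sum} with $n$ numbers of $O(n)$ bits cannot be solved in time $O(2^{cn})$.

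Suppose the algorithm exists. Use the reduction of Theorem~\ref{thm:hard}(a) with $m=2^{\lceil\gamma n\rceil}$ for a constant $\gamma>0$. For large $n$ we have $m\ge80(n+1)^2$ and $k/m=2(n+1)\le g(m)$. The reduction and the algorithm together take time $O(m^{C'})$, where $C'$ does not depend on $\gamma$. Any $\gamma<c/C'$ gives a contradiction.
\end{proof}

\section{Summary and Future Work}

We constructed Plackett-Luce mixtures whose equivalent parameters correspond exactly to the solutions of a subset sum instance. As a result, the efficient identifiability check asked for in~\cite{Zhao16} does not exist unless $\mathrm P=\mathrm{NP}$. Under ETH it already fails to exist once $k/m$ may grow faster than $\log m$.

Several questions remain. Our bounds do not cover $m/2<k=O(m\log m)$. Is there a check that runs in time $2^{O(k/m)}$ times a polynomial? That would match Theorem~\ref{thm:eth}. We have not shown that the problem lies in coNP, and it may be as hard as the universal theory of the reals. It is also open whether the problem stays hard when all weight ratios are bounded.

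\end{document}
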